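\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{No lower-dimensional family of hidden units can represent every one-hidden-layer network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuum one-hidden-layer network with the rectified linear unit (ReLU) is an integral over hyperplanes, and on a bounded domain many such integrals give the same function.
We show that the weights split into a rigid part, which occurs in every representation, and a remainder, which can be moved onto countably many segments.
For $m\ge2$ inputs, we construct a network function of class $C^\gamma$ for all $\gamma<(m+3)/2$ whose every representation has Hausdorff dimension $m$. Above this smoothness, dimension one always suffices.
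In a smooth family of units, the rigid ones are exactly those that touch the envelope of the family inside the domain, and we find the critical regularity for this rule.
Finally, a function that needs dimension $s>1$ cannot be approximated by $n$ units at a rate $n^{-\alpha}$ with $\alpha>\frac12+\frac3{2s}$, however large the weights. This exponent is sharp for every $s$.
\end{abstract}

\maketitle

\section*{Introduction}

Neural networks with one hidden layer approximate every continuous function on a compact set~\cite{Cy}.
When the sum over the hidden units is replaced by an integral, many functions are represented exactly~\cite{M,SM,Ba}.
Up to a factor and an affine term, a ReLU unit with $m$ inputs is determined by its {\it crease}, the hyperplane along which it bends. The integral therefore runs over an $m$-dimensional space.
Two basic questions are how much of this space is needed and which weights are determined by the function.

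Inoue, Futamura and Ninomiya~\cite{IFN} studied both questions for networks that depend on one continuous parameter.
For one input, they showed that the total weight at each crease is the second derivative of the function.
For two inputs, they outlined a proof that $xy$ has no such representation.
They concluded that no comparable constraint on the weights holds in several variables, and that the failure of representation is what makes the number of units grow.
Their argument, however, allows only one crease through each point. The identity $4xy=(x+y)^2-(x-y)^2$ represents $xy$ by two segments of units, which still form a one-dimensional set.

On the whole of $\R^m$, a finite weight measure is unique~\cite{OWSS}, but on bounded domains there is an infinite-dimensional null space~\cite{DM}.
E and Wojtowytsch related the points of nondifferentiability of a network to the mass on creases with a common affine subspace~\cite{EW}. McCarty showed that a piecewise linear continuum network equals a finite one~\cite{Mc}.
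These two results concern functions with kinks.
As for the number of units, the worst-case $L^2$ rate for continuum networks of bounded total weight is $n^{-1/2-3/(2m)}$~\cite{SX}; this exponent goes back to the theory of zonoids~\cite{BLM,Ba}.
Liu, Mao and Xu recently proved lower bounds and inverse theorems for individual functions, assuming that the creases are separated~\cite{LMX}.

In this letter, we determine how far the three conclusions of~\cite{IFN} for several variables can be taken.
We identify the weights that a function determines (Theorems~\ref{th:split} and~\ref{th:env}), find how many dimensions a representation may need (Theorem~\ref{th:dim}), and prove a sharp relation between that dimension and the number of units (Theorem~\ref{th:width}).

\section*{Materials and methods}

Let $\phi(t)=\max\{t,0\}$ and $m\ge2$. Apart from finitely many units, the network of~\cite{IFN} is
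\begin{equation}\label{eq:curve}
f(x)=\int_0^L b(\xi)\,\phi({\bf a}(\xi)\cdot x-\xi)\,d\xi .
\end{equation}
We compare it with arbitrary continuum networks on a bounded convex open set $\Omega\subset\R^m$.
After a translation and a dilation, $[-2,2]^m\subset\Omega$.
Let $\PP$ be the space of hyperplanes $z=\pm(\omega,p)$, with $\omega\in S^{m-1}$, $p\in\R$ and equation $\ell_z(x)\equiv\omega\cdot x-p=0$. It inherits a distance and a volume $dz$ from $S^{m-1}\times\R$.
For $0<r<1$ put $\Omega_r=r\Omega$. Let $Z$ and $Z_r$ be the sets of hyperplanes that meet $\Omega$ and $\overline{\Omega_r}$, respectively.

Put $\phi_z=\phi(\ell_z)$, with the sign chosen so that $p>0$, and $\phi_z=|\ell_z|/2$ if $p=0$.
Then $\phi_z=0$ on $\Omega_r$ unless $z\in Z_r$. Hence
\[
N\mu(x)=\int\phi_z(x)\,d\mu(z)\qquad(x\in\Omega)
\]
is defined for every signed Radon measure $\mu$ on $Z$. Such a measure is finite on each $Z_r$, but its total variation $\|\mu\|$ may be infinite.
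We say that $\mu$ {\it represents} $f$ if $f-N\mu$ is affine on $\Omega$.
Let $\dim\mu$ be the least Hausdorff dimension of a Borel set that carries $\mu$, and set
\[
d(f)=\inf\{\dim\mu:\ \mu\text{ represents }f\}.
\]
If $b$ is integrable and ${\bf a}$ is H\"older continuous with exponent $\beta$, Eq~(\ref{eq:curve}) gives $d(f)\le1/\beta$.
Likewise, countably many Lipschitz families with $k$ parameters give $d(f)\le k$.
Some such measure of size is necessary, because one merely measurable parameter can enumerate all units~\cite{EW}.

Let $R\Psi(z)=\int_z\Psi$ be the Radon transform, and define $R^*$ by $\langle R^*\mu,\Psi\rangle=\int R\Psi\,d\mu$. Then
\begin{equation}\label{eq:hess}
\partial_i\partial_kN\mu=R^*(\omega_i\omega_k\mu),\qquad \Delta N\mu=R^*\mu .
\end{equation}
By Weyl's lemma, $N\mu$ and $R^*\mu$ are smooth on the same open sets.
The Fourier transform of $R\Psi$ in $p$ is $\widehat\Psi(t\omega)$. We use this slice formula, the resulting inversion formula, and two theorems of Helgason~\cite[Ch.~I, \S2]{H}:
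\begin{itemize}
\item[(H1)] If $\Psi\in C_c^\infty(\R^m)$ and $R\Psi$ vanishes on the hyperplanes that miss a compact convex set, then $\Psi$ is supported in that set.
\item[(H2)] If $F\in C_c^\infty(\PP)$ and, for every $l\ge0$, $\int F(\omega,p)p^l\,dp$ is the restriction of a homogeneous polynomial of degree $l$, then $F=R\Psi$ for some $\Psi\in C_c^\infty(\R^m)$.
\end{itemize}

We now introduce the two kinds of weights.
Let $\cA_r$ be the space of finite measures $\nu$ on $\PP$ for which $R^*\nu$ is smooth on $\Omega_r$, and let $\cB_r$ be its closure in total variation.
We call $\mu$ {\it soft} if $\mu|_{Z_r}\in\cB_r$ for every $r<1$, and {\it rigid} if it is singular with respect to every soft measure.
This is modelled on the abstract F.~and M.~Riesz theorem and on Henkin measures in complex analysis~\cite[Ch.~9]{Ru}.

\begin{lemma}\label{l:band}
The space $\cB_r$ contains $h\,dz$ for every $h\in L^1(\PP)$. With any $\mu$, it contains every finite measure that is absolutely continuous with respect to $|\mu|$.
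\end{lemma}

\begin{proof}
The first claim holds because $h\,dz\in\cA_r$ for $h\in C_c^\infty(\PP)$.
For the second, mass outside $Z_r$ is irrelevant, so we consider measures on the compact set $Z_r$. We have
\[
\Delta R^*(\omega_i\omega_k\nu)=\partial_i\partial_kR^*\nu,\qquad
R^*(p\,\omega_k\nu)=\sum_ix_iR^*(\omega_i\omega_k\nu).
\]
By Weyl's lemma, $\cA_r$ is invariant under multiplication by $\omega_i\omega_k$ and $p\,\omega_k$.
These functions separate the points of $\PP$.
By the Stone--Weierstrass theorem, $\cB_r$ is invariant under multiplication by continuous functions, and these are dense in $L^1(|\mu|)$.
\end{proof}

Next, we move weights onto segments.
Let $[g]_r$ be the infimum of $\|\nu\|$ over the finite measures $\nu$ for which $g-N\nu$ is affine on $\Omega_r$.
By the inversion formula, $g\in C_c^\infty(\R^m)$ is represented by $h\,dz$, where $h$ is a constant multiple of $\partial_p^2|\partial_p|^{m-1}Rg$.
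Plancherel's theorem gives $\|h\|_{L^2}\le C\|g\|_{H^{(m+3)/2}}$. Since $Z$ has finite volume, we recover by density the known embedding~\cite{MSX}
\begin{equation}\label{eq:sob}
[g]_r\le C\|g\|_{H^{(m+3)/2}(\R^m)}.
\end{equation}
In particular, $[\,\cdot\,]_r$ is a continuous seminorm on $C^\infty(\Omega)$.

\begin{lemma}\label{l:move}
Let $D$ be a countable dense set of directions. If $\inf_{u\in C^\infty(\Omega)}[g-u]_r=0$ for every $r<1$, then $g$ is represented by a soft measure carried by the creases with normals in $D$.
\end{lemma}

\begin{proof}
A {\it ridge measure} is a finite sum of measures $b(p)\,dp$, $b\in C_c^\infty(\R)$, each placed on the hyperplanes with a fixed normal in $D$. It belongs to every $\cA_r$.
Let $\mathcal C(r,c)$ be the set of functions represented by ridge measures $\sigma$ with $|\sigma|(Z_r)\le c$. This set is convex and symmetric.
We claim that a smooth function $u$ lies in its closure in $C^\infty(\Omega)$ if $[u]_{r'}<c$ for some $r'>r$.

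Let $T$ be a distribution with compact support in $\Omega$ such that $|\langle T,\cdot\rangle|\le c$ on $\mathcal C(r,c)$.
By the Hahn--Banach theorem, it suffices to show that $|\langle T,u\rangle|\le c$.
Note that $T$ annihilates affine functions.
Let $T_\epsilon$ be its convolution with a nonnegative radial mollifier of radius $\epsilon$, and put $F(z)=\langle T_\epsilon,\phi_z\rangle$.
If the normal of $z$ is in $D$, the mollification of $\phi_z$ is represented by a ridge probability measure within distance $\epsilon$ of $z$.
Therefore $|F(z)|\le1$, and $F(z)=0$ if $z$ misses the closed $\epsilon$-neighbourhood of $\Omega_r$.
By continuity, both statements hold for all normals.
Since $RT_\epsilon=\partial_p^2F$, (H1) shows that $T_\epsilon$ is supported in $\Omega_{r'}$ for small $\epsilon$.
Taking $\nu$ with $\|\nu\|<c$ and $u-N\nu$ affine on $\Omega_{r'}$, we get $|\langle T_\epsilon,u\rangle|=|\int F\,d\nu|\le c$.
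The claim follows as $\epsilon\to0$.

Take $r_0<r_1<\cdots\to1$ and smooth $g_k$ with $[g-g_k]_{r_{k+1}}<2^{-k}$.
We construct functions $h_k$, represented by ridge measures $\sigma_k$, such that
\[
[g-h_1-\cdots-h_k]_{r_{k+1}}<2^{-k}\quad(k\ge1),\qquad |\sigma_k|(Z_{r_{k-1}})\le3\cdot2^{-k}\quad(k\ge2).
\]
Indeed, $u=g_k-h_1-\cdots-h_{k-1}$ is smooth, and $[u]_{r_k}<3\cdot2^{-k}$ if $k\ge2$. The claim supplies $h_k$ with $[u-h_k]_{r_{k+1}}$ as small as we wish.
The series $\sigma=\sum\sigma_k$ converges in total variation on each $Z_r$, so its sum is soft.
Finally, $[g-N\sigma]_r=0$ for all $r$, and $g-N\sigma$ is affine by Eq~(\ref{eq:hess}).
\end{proof}

The next lemma uses spherical harmonics. The polynomials in its proof form the classical null space of $R^*$ on a ball; compare~\cite{DM}.

\begin{lemma}\label{l:sph}
{\rm(i)} If $S\subset(0,1)$ is a compact set of length zero, every measure carried by $\{|p|\in S\}$ is rigid.

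{\rm(ii)} For $r<1$ there are $C$ and $q$ such that, whenever $\nu$ consists of at most $n$ atoms and represents $g$, every smooth $F$ supported in $Z_r$ satisfies
\[
\Big|\int F\,d\nu\Big|\le Cn^q\|F\|_{C^q}\|g\|_{L^2(\Omega)} .
\]
\end{lemma}

\begin{proof}
Let $B$ be the open unit ball and $Y$ a real spherical harmonic of degree $k$ with $\|Y\|_{L^2}=1$.
Suppose that $v\in C_c^\infty(-1,1)$ has the parity of $k$ and is orthogonal to the polynomials of degree less than $k$.
By (H2), (H1) and Plancherel's theorem,
\begin{equation}\label{eq:range}
v(p)Y(\omega)=R\Psi,\qquad \Psi\in C_c^\infty(B),\qquad \|\Delta\Psi\|_{L^2}\le C\|v\|_{C^{m+1}},
\end{equation}
where $C$ does not depend on $k$.

(i) Let $\nu\in\cA_r$ with $\overline B\subset\Omega_r$. The inversion formula gives a smooth $h$ with $R^*(\nu-h\,dz)=0$ on $B$.
Regard $\nu-h\,dz$ as an even measure on $S^{m-1}\times\R$, multiply it by $Y$, and project it to the $p$-axis.
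The result has the parity of $k$ and annihilates every $v$ in Eq~(\ref{eq:range}). It therefore has a polynomial density on $(-1,1)$.
Hence $\int_{p\in S'}Y\,d\nu=0$ for all $Y$ and all Borel sets $S'\subset S$, so $\nu$ vanishes on $\{|p|\in S\}$.
This property passes to $\cB_r$, and so to soft measures.

(ii) By a partition of unity, translations and dilations, we may assume that $F$ is supported in $\{|p|<1\}$ and that $B\subset\Omega$.
First let $F=vY$, with no orthogonality assumed, and $k\ge1$.
Let $p_1,\dots,p_n$ be the biases of the atoms and $\tau=1/(8nk^2)$.
Choose an even $w\in C_c^\infty(-1,1)$ with $0\le w\le1$ and $\|w\|_{C^l}\le C_l\tau^{-l}$ that vanishes at every $\pm p_i$ and equals $1$ on $(-1,1)$ outside the $\tau$-neighbourhood of $\{\pm1,\pm p_1,\dots,\pm p_n\}$.
That neighbourhood has length at most $k^{-2}$.
A polynomial $P$ of degree less than $k$ satisfies $\|P\|_\infty^2\le\frac12k^2\|P\|_2^2$ on $[-1,1]$, so $\int wP^2\ge\frac12\|P\|_2^2$.
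Thus there is a unique such $P$ for which $v-wP$ is orthogonal to these polynomials. It has the parity of $v$, and $\|P\|_2\le2\|v\|_2$.
Applying Eq~(\ref{eq:range}) to $v-wP$ and using Markov's inequality, we obtain
\[
\Big|\int vY\,d\nu\Big|=\Big|\int(v-wP)Y\,d\nu\Big|=\Big|\int g\,\Delta\Psi\Big|\le Ck(nk^2)^{m+1}\|v\|_{C^{m+1}}\|g\|_{L^2(\Omega)}.
\]
For $k=0$, Eq~(\ref{eq:range}) applies directly.
In general, expand $F=\sum v_YY$ in an orthonormal basis. Since $\|v_Y\|_{C^{m+1}}\le C_l(1+k)^{-2l}\|F\|_{C^{m+1+2l}}$, the estimates can be summed when $l$ is large.
\end{proof}

Our last tool is a test for softness based on the ridgelet transform~\cite{M,Ca}.
Fix $r<r'<1$ and a nonnegative $\zeta\in C_c^\infty(\Omega_{r'})$ that equals $1$ on $\Omega_r$.
Let $\eta$ be smooth, even and nonincreasing in $|t|$, with $\eta=1$ on $[-1,1]$ and $\eta=0$ outside $[-2,2]$.
Define $\psi$ by $\widehat\psi(t)=c_m|t|^{m-1}(\eta(t)-\eta(2t))$, and let $\psi_1$ be its Schwartz primitive. Put
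\[
K_j(z,z')=2^{jm}\int_{z'}\zeta\,\psi(2^j\ell_z),\qquad
W_j\mu(z)=\int K_j(z,z')\,d\mu(z')=2^{jm}\langle\zeta R^*\mu,\psi(2^j\ell_z)\rangle .
\]
For a suitable $c_m>0$, the slice formula shows that $R^*(W_j\mu\,dz)$ is the $j$th Littlewood--Paley piece of $\zeta R^*\mu$.
The sum of these pieces over $j\ge1$ differs from $\zeta R^*\mu$ by a smooth function. For finite $\mu$, Lemma~\ref{l:band} therefore gives
\begin{equation}\label{eq:test}
\sum_j\|W_j\mu\|_{L^1}<\infty\quad\Longrightarrow\quad\mu\in\cB_r .
\end{equation}
The slice formula also gives, for every $M$,
\begin{eqnarray}
\|W_j\mu\|_{L^\infty}&=&O(2^{-jM})\qquad\text{if }\mu\in\cA_{r'},\label{eq:decay}\\
\|W_j\mu\|_{L^2}&\le&C2^{j(m+3)/2}\|g\|_{L^2(\Omega)}\qquad\text{if $\mu$ represents $g$},\label{eq:L2}
\end{eqnarray}
where we used $\|\zeta\Delta g\|_{H^{-2}}\le C\|g\|_{L^2(\Omega)}$.

The kernel is concentrated near the diagonal; a related estimate appears in~\cite{LMX}.
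If $\Theta$ is a Schwartz function with $\widehat\Theta=0$ near $0$, and $Q\in C_c^\infty(z'\cap\Omega)$, then
\begin{equation}\label{eq:osc}
\Big|\int_{z'}Q\,\Theta(2^j\ell_z)\Big|\le C_M\|Q\|_{C^M}\big(1+2^j\dist(z,z')\big)^{-M}.
\end{equation}
To see this, write $\ell_z=a\cdot y+b$ in orthonormal coordinates $y$ on $z'$, centred at the point nearest the origin. Then $\dist(z,z')\le C(|a|+|b|)$.
If $|b|\ge2|a|\sup_\Omega|x|$, use the decay of $\Theta$. Otherwise, integrate by parts $M$ times in the direction $a$.
Differentiation in $z'$ produces integrals of the same form, so
\begin{equation}\label{eq:ker}
|\partial_{z'}^lK_j(z,z')|\le C_{l,M}\,2^{j(m+l)}\big(1+2^j\dist(z,z')\big)^{-M}.
\end{equation}
This allows us to localize Eq~(\ref{eq:test}) to an arbitrary compact set.

\begin{lemma}\label{l:local}
Let $\mu$ be finite, $E\subset\PP$ compact, and $\delta_j=2^{-\theta j}$ with $0<\theta<1$. If
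\[
\sum_j\int_{\dist(z,E)<\delta_j}|W_j\mu|\,dz<\infty,
\]
then $\mu|_E\in\cB_r$.
\end{lemma}

\begin{proof}
The functions $\chi_j=\phi(1-\dist(\cdot,E)/\delta_j)$ decrease to the indicator of $E$.
By Eq~(\ref{eq:ker}), $\|W_j(\chi_j\mu)-\chi_jW_j\mu\|_{L^1}\le C2^{-j}\delta_j^{-1}\|\mu\|$. Hence $\sum_j\|W_j(\chi_j\mu)\|_{L^1}<\infty$.

Put $\mu_i=(\chi_i-\chi_{i+1})\mu$, so that $\sum\|\mu_i\|\le\|\mu\|$.
Let $\tilde\mu_i$ be the convolution of $\mu_i$, in the variable $p$, with an even mollifier $\vartheta_i(p)=2^i\vartheta(2^ip)$.
Then $R^*\tilde\mu_i=\int\vartheta_i(\ell_z)\,d\mu_i$ is smooth, so $\sum\tilde\mu_i\in\cB_r$. We have
\[
\|W_j(\tilde\mu_i-\mu_i)\|_{L^1}\le C2^{j-i}\|\mu_i\|,\qquad \|W_j\tilde\mu_i\|_{L^1}\le C2^{i-j}\|\mu_i\| .
\]
The first bound follows from Eq~(\ref{eq:ker}) with $l=1$. For the second, the kernel acting on $\mu_i$ is
\[
2^{jm}\int\zeta\,\vartheta_i(\ell_{z'})\,\psi(2^j\ell_z)\,dx=-2^{jm-j}\int\big(\omega\cdot\nabla[\zeta\,\vartheta_i(\ell_{z'})]\big)\,\psi_1(2^j\ell_z)\,dx .
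\]
We apply Eq~(\ref{eq:osc}) on each hyperplane parallel to $z'$ and use $\|\vartheta_i'\|_{L^1}\le C2^i$. Now
\[
\mu|_E+\sum_i\tilde\mu_i=\chi_j\mu+\sum_{i\ge j}(\tilde\mu_i-\mu_i)+\sum_{i<j}\tilde\mu_i
\]
for every $j$. The left side therefore satisfies the hypothesis of Eq~(\ref{eq:test}), and the lemma follows.
\end{proof}

\section*{Results and Discussion}

We first identify the weights that are determined by the function.

\begin{theorem}\label{th:split}
Let $f$ be representable. Every measure representing $f$ is the sum of a rigid measure and a soft measure, and the rigid part $\rho_f$ depends only on $f$.
For every countable dense set $D$ of directions, some representation has its soft part on the creases with normals in $D$. In particular,
\begin{equation}\label{eq:dim}
\dim\rho_f\le d(f)\le\max\{1,\dim\rho_f\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu$ represent $f$. By Lemma~\ref{l:band}, the Borel sets $E$ for which $\mu|_E$ is soft are closed under countable unions.
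Since $|\mu|$ is $\sigma$-finite, there is a largest such $E$, up to null sets.
The measure $\mu|_{Z\setminus E}$ is rigid. Otherwise, a nonzero restriction of it would be absolutely continuous with respect to a soft measure, hence soft, and $E$ could be enlarged.

Two representing measures differ by a measure $\nu$ with $R^*\nu=0$ on $\Omega$, which is soft.
The difference of their rigid parts is thus both rigid and soft, so it is zero.

For $r<r'$, approximate $\mu|_{E\cap Z_{r'}}$ by $\nu\in\cA_{r'}$. Then $\zeta N\nu$ is smooth and approximates $N(\mu|_E)$ in $[\,\cdot\,]_r$.
Hence Lemma~\ref{l:move} applies to $N(\mu|_E)$. This gives the upper bound in Eq~(\ref{eq:dim}).
The lower bound holds because $\rho_f$ is a restriction of every representing measure.
\end{proof}

Two disjoint choices of $D$ give mutually singular soft parts. Thus $\rho_f$ is exactly the part that all representations have in common.
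Next, we show that it can have any dimension up to $m$.

\begin{theorem}\label{th:dim}
For every $s\in(0,m]$, a probability measure represents a convex function $f_s$ with $d(f_s)=s$.
The function $f_m$ is radial and of class $C^\gamma$ for every $\gamma<(m+3)/2$.
In contrast, $d(f)\le1$ for every $f\in H^{(m+3)/2}_{\rm loc}(\Omega)$, and hence for every $f$ of class $C^\gamma$ with $\gamma>(m+3)/2$.
\end{theorem}

\begin{proof}
Let $k=\lceil s\rceil-1$. Choose a set $I$ of positive integers with density $s-k$ and infinite complement.
Let $\sigma$ be the law of $\frac14+\frac14\sum_{i\in I}\varepsilon_i2^{-i}$, where the $\varepsilon_i$ are independent and uniform on $\{0,1\}$.
Its support is a compact subset of $[\frac14,\frac12]$ of length zero.
Let $\mu_s$ be the product of the uniform probability measure on $S^k\subset S^{m-1}$ with $\sigma$, and put $f_s=N\mu_s$.
Balls of radius $\delta$ have $\mu_s$-measure at most $\delta^{s-o(1)}$, and $\delta^{-s-o(1)}$ of them cover the support. Hence $\dim\mu_s=s$.
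By Lemma~\ref{l:sph}(i), $\mu_s$ is rigid, so $d(f_s)=s$.

For $s=m$, put $t=|x|$. Then $f_m=0$ for $t\le\frac14$, and
\[
f_m(x)=c\int_{p<t}\int_{p/t}^1(tu-p)(1-u^2)^{(m-3)/2}\,du\,d\sigma(p).
\]
The substitution $tu=p+v(t-p)$ shows that the inner integral is $(t-p)^{(m+1)/2}$ times a function that is smooth for all $t,p>0$.
Split it by a smooth dyadic partition in $t-p$.
Intervals of length $2^{-i}$ have $\sigma$-measure at most $2^{-i(1-o(1))}$. The piece with $t-p\asymp2^{-i}$ therefore has $l$th derivative at most $2^{i(l-(m+3)/2+o(1))}$.
By interpolation, the pieces are summable in $C^\gamma$ for $\gamma<(m+3)/2$.

The last assertion follows from Eq~(\ref{eq:sob}) and Lemma~\ref{l:move}, after cutting off and mollifying $f$.
\end{proof}

Thus no countable collection of Lipschitz families with $m-1$ parameters represents $f_m$. Nor does Eq~(\ref{eq:curve}), for any H\"older exponent of ${\bf a}$ above $1/m$.
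The dimension cannot be raised, because $\PP$ has dimension $m$, and the theorem shows that the smoothness exponent cannot be raised either.

We now compute the rigid part of a network with $k$ parameters, $1\le k<m$.
Let $\Gamma\subset Z$ be a $k$-dimensional $C^1$ submanifold with local parametrizations $z(t)$.
An {\it envelope point} of $z(t)$ is a point $x$ with $\ell_{z(t)}(x)=0$ and $\nabla_t\ell_{z(t)}(x)=0$; it is where infinitesimally close creases meet.
Let $\Gamma^\times$ be the set of creases in $\Gamma$ that have an envelope point in $\Omega$.
We say that $\Gamma$ has {\it logarithmic order} $\beta$ if the parametrizations can be chosen so that $Dz$ has modulus of continuity $O((\log\frac1h)^{-\beta})$. A $C^2$ family has every such order.

\begin{theorem}\label{th:env}
Let $f=N\mu$, where $\mu$ is absolutely continuous with respect to the Hausdorff measure $\cH^k|_\Gamma$.
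\begin{itemize}
\item[\rm(i)] The measure $\mu|_{\Gamma^\times}$ is rigid.
\item[\rm(ii)] If $\Gamma$ has logarithmic order $\beta>\frac12$, then $\rho_f=\mu|_{\Gamma^\times}$.
\item[\rm(iii)] This fails for $\beta=\frac12$. For $m=2$, there is a curve of the form in Eq~(\ref{eq:curve}), of logarithmic order $\frac12$, such that $\Gamma^\times$ is empty and yet $\rho_f=\mu$ for every integrable weight $b$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\nu\in\cA_{r'}$, and let $b$ be the density of its absolutely continuous part with respect to $\cH^k|_\Gamma$.
It suffices to show that $b(z)=0$ for almost every $z$ with an envelope point in $\Omega_r$. Indeed, this property passes to $\cB_{r'}$, and we can then let $r\to1$.

For almost every $z=z(0)$, the variation of $\nu-b(z)\cH^k|_\Gamma$ on the ball of radius $\epsilon$ about $z$ is $o(\epsilon^k)$.
Let $\Lambda(x)=\nabla_t\ell_{z(t)}(x)|_{t=0}$, an affine map from the hyperplane $z$ to $\R^k$.
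Substituting $t=2^{-j}u$ and using Eq~(\ref{eq:ker}) for dominated convergence, we find
\begin{equation}\label{eq:recover}
\lim_{j\to\infty}2^{j(k-m)}W_j\nu(z)=c\,b(z)\int_{\R^k}\int_z\zeta(x)\,\psi(u\cdot\Lambda(x))\,dx\,du,
\end{equation}
where $c>0$ is the Jacobian of the parametrization.
Since $z(t)$ is an immersion, $u\cdot\Lambda$ does not vanish identically on $z$ for any $u\ne0$. Also, $\Lambda$ has a zero in $z\cap\Omega_r$.
Hence $\Lambda$ is onto, and the image of $\zeta\,dx$ under $\Lambda$ has a density $G\in C_c^\infty(\R^k)$ with $G(0)>0$.
By Fourier inversion, the double integral equals $(2\pi)^{k-1}G(0)\int\widehat\psi(t)|t|^{-k}dt>0$.
The limit is zero by Eq~(\ref{eq:decay}), so $b(z)=0$.

(ii) Fix $r<r'$ and a crease in $\Gamma\setminus\Gamma^\times$. Rotate so that it is horizontal.
The nearby creases are graphs $x_m=u(t,y)=w(t)\cdot(y,1)$, $y\in\R^{m-1}$.
For small $t$, $|\nabla_tu|$ is bounded below wherever $(y,u)\in\overline{\Omega_{r'}}$.
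For a smooth bump $\chi$ with small support, define a measure $\nu$ on $\Gamma$ by
\[
\langle R^*\nu,\Psi\rangle=\iint\chi(t)\,\Psi(y,u(t,y))\,dy\,dt .
\]
By Lemma~\ref{l:band} and a countable covering, it suffices to prove that $\nu\in\cB_r$.

Cut off $w$ so that it has compact support in $\R^k$. Let $w_j$ be obtained from $w$ by the Fourier multiplier $\eta(2^{-j}|\cdot|)$. Then $w_j\to w$ in $C^1$, and $|D^2w_j|\le C2^j$.
Put $c_j=2^j\|w_{j+1}-w_j\|_{L^2}$. Plancherel's theorem and the modulus of continuity of $Dw$ give $\sum_{i\ge j}c_i^2\le Cj^{-2\beta}$.
The Cauchy--Schwarz inequality on the blocks $2^l\le j<2^{l+1}$ gives $\sum c_j\le C\sum_l2^{l(1/2-\beta)}<\infty$. Consequently,
\begin{equation}\label{eq:besov}
\sum_j\big(2^j\|w-w_j\|_{L^2}+2^{-j}\|D^2w_j\|_{L^2}\big)<\infty .
\end{equation}

For large $j$, put $u_j=w_j\cdot(y,1)$ and $V=\chi\zeta\,\nabla_tu_j/|\nabla_tu_j|^2$. Here and below, $\zeta$ and $\ell_z$ are evaluated at $(y,u(t,y))$.
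Then $\chi\zeta=V\cdot\nabla_tu+V\cdot\nabla_t(u_j-u)$. If $|\omega_m|\ge\frac12$, integration by parts in $t$ yields
\begin{eqnarray*}
W_j\nu(z)&=&-2^{jm}\iint\Big[\frac{\dv_tV}{2^j\omega_m}\,\psi_1(2^j\ell_z)+(u_j-u)(\dv_tV)\,\psi(2^j\ell_z)\\
&&\qquad\qquad+\,2^j\omega_m(u_j-u)(V\cdot\nabla_tu)\,\psi'(2^j\ell_z)\Big]dy\,dt .
\end{eqnarray*}
The three amplitudes, with all their $y$-derivatives, are $O(2^{-j}+2^{-j}|D^2w_j(t)|+2^j|w(t)-w_j(t)|)$.
The set $|\omega_m|<\frac12$ is separated from the support of $\nu$, and contributes $O(2^{-j})$ to $\|W_j\nu\|_{L^1}$.
Eqs~(\ref{eq:osc}) and~(\ref{eq:besov}) now give $\sum\|W_j\nu\|_{L^1}<\infty$, and Eq~(\ref{eq:test}) applies.

(iii) We use the bounded Riesz products of Salem and Zygmund~\cite{Zy}.
We also use two inequalities for a trigonometric polynomial $T$. If its frequencies are at most $\lambda$ in modulus, then $\|T'\|_\infty\le\lambda\|T\|_\infty$ (Bernstein). If they are at least $\lambda$ in modulus, then $\|T\|_\infty\le C\lambda^{-1}\|T'\|_\infty$ (Bohr).

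Let $\lambda_j=4^j$. For $n=1,2,4,\dots$ and $n\le j<2n$, put
\[
P_j(t)=\prod_{n\le l<j}\big(1+{\rm i}\,n^{-1/2}\cos\lambda_lt\big),\qquad A_j'(t)=\frac\kappa n\cos(\lambda_jt)\,{\rm Re}\,P_j(t),
\]
where $\kappa>0$ is small and $A_j$ has mean zero. Let $A=\sum A_j$ and $A_{<j}=\sum_{l<j}A_l$.
The products are bounded by $\sqrt e$. A partial sum of the $A_j'$ within one block is $\kappa n^{-1/2}$ times the imaginary part of such a product.
The frequencies of $A_j$ lie between $\frac23\lambda_j$ and $\frac43\lambda_j$ in modulus. Therefore
\begin{equation}\label{eq:A}
\|A-A_{<j}\|_\infty\le\frac{C\kappa}{j\lambda_j},\qquad
\|A'-A_{<j}'\|_\infty\le\frac{C\kappa}{\sqrt j},\qquad
\|A_{<j}''\|_\infty\le\frac{C\kappa\lambda_j}{j}.
\end{equation}
It follows that $A'$ has modulus of continuity $O((\log\frac1h)^{-1/2})$.
Take ${\bf a}(\xi)=(-A(\xi),1)$ and $L=1$. The creases $z(t)$ are the lines $x_2=t+A(t)x_1$, $0<t<1$.
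Choose $\kappa$ so that $|A_{<j}|,|A_{<j}'|\le\frac14$ for all $j$ and $|x_1A'|<1$ on $\Omega$. Then $\Gamma^\times$ is empty.

We construct test functions that detect this curve.
For $|x_1|\le1$, define $\tau_j(x)$ by $x_2=\tau_j+A_{<j}(\tau_j)x_1$.
Take a nonzero odd $\chi_1\in C_c^\infty(-1,1)$ with $y\chi_1(y)\ge0$, and $\chi_2\in C_c^\infty(-\frac32,\frac32)$ equal to $1$ near $[0,1]$. Put
\[
\Psi_j(x)=\chi_1(x_1)\,\chi_2(\tau_j)\cos(\lambda_j\tau_j),\qquad F_n=\sum_{n\le j<2n}R\Psi_j .
\]
All $\Psi_j$ are supported in one $\Omega_r\supset[-2,2]^2$. We establish three properties of $F_n$.

First, the $F_n$ are uniformly bounded on $\PP$.
Along a line that is vertical or has slope at least $1$ in modulus, the derivative of $\tau_j$ is bounded away from zero, and its second derivative is $O(\lambda_j/j)$. One integration by parts gives $|R\Psi_j|\le C/j$.
For a line $x_2=t+ax_1$ with $|a|<1$, put $\varphi(y)=\tau_j(y,t+ay)$ and $\delta=a-A_{<j}(t)$. From
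\begin{equation}\label{eq:phase}
\varphi-t=y\,(a-A_{<j}(\varphi))
\end{equation}
we get $|\varphi'|\asymp|\delta|$ and $|\varphi''|\le C(|\delta|+\delta^2\lambda_j/j)$ on $[-1,1]$.
Using either $\int\chi_1=0$ or one integration by parts, we obtain
\[
|R\Psi_j|\le C\min\{\lambda_j|\delta|,(\lambda_j|\delta|)^{-1}\}+C/j .
\]
The function $\min\{v,1/v\}$ is Lipschitz for $v\ge0$. By Eq~(\ref{eq:A}), we may therefore replace $\delta$ by $a-A(t)$, which does not depend on $j$. The sum over $n\le j<2n$ is then bounded.

Second, $\int F_n\,d\nu\to0$ for every $\nu\in\cB_r$. By the first property, we may assume that $g=R^*\nu$ is smooth on $\Omega_r$.
In the coordinates $(x_1,\tau_j)$, the integrand of $\int g\Psi_j$ is a uniformly Lipschitz function times $(1+x_1A_{<j}'(\tau_j))\cos\lambda_j\tau_j$.
This factor is bounded and has frequencies at least $\frac23\lambda_j$ in modulus. Bohr's inequality and an integration by parts give $\int g\Psi_j=O(\lambda_j^{-1})$.

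Third, $F_n$ has a strictly negative weak limit on the curve.
For $a=A(t)$ we have $\lambda_j\delta=O(1/j)$, and Eqs~(\ref{eq:A}) and~(\ref{eq:phase}) give $\lambda_j(\varphi-t)=\lambda_j\delta\,y/(1+yA'(t))+O(j^{-3/2})$.
Expanding the cosine and using $\int\chi_1=0$, we find $F_n(z(t))=-c(t)H_n(t)+O(n^{-1/2})$, where
\[
c(t)=\sqrt{1+A(t)^2}\int\frac{y\chi_1(y)\,dy}{1+yA'(t)}>0,\qquad
H_n(t)=\sum_{n\le j<2n}\lambda_j\sin(\lambda_jt)\,(A-A_{<j})(t).
\]
The functions $H_n$ are uniformly bounded and have period $2\pi/\lambda_n$.
The mean of the $j$th term equals that of $\cos(\lambda_jt)(A'-A_{<j}')$, which is $\kappa/(2n)$.
Hence $H_n\to\kappa/2$ in the weak-$*$ topology of $L^\infty(0,1)$.

If $\mu$ had a nonzero soft part, Lemma~\ref{l:band} would place the measure $dt|_E$ on the curve in $\cB_r$, for some $E$ of positive length.
The second and third properties would then give $\int_Ec(t)\,dt=0$, which is impossible.
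\end{proof}

Applied to $\mu$ itself, Eq~(\ref{eq:recover}) recovers the weight almost everywhere on $\Gamma^\times$ from $\Delta f$. This is the multivariable counterpart of the second-derivative constraint in~\cite{IFN}.
The envelope condition resembles the rule for visible singularities in tomography~\cite{Q}.
The exponent $\frac12$ has a parallel in the work of Ul'yanov and Bochkarev on the absolute convergence of Haar series.

Finally, we turn to the number of units.
Let $e_n(f)$ be the distance in $L^2(\Omega)$ from $f$ to the networks with $n$ hidden units and an affine term. Neither the weights nor the creases are restricted.

\begin{theorem}\label{th:width}
If $f$ is representable and $e_n(f)=O(n^{-\alpha})$ with $\alpha>\frac12$, then
\[
\dim\rho_f\le\frac3{2\alpha-1},\qquad d(f)\le\max\Big\{1,\frac3{2\alpha-1}\Big\}.
\]
The bound is sharp: for every $s\in(0,m]$, the supremum of the $\alpha$ with $e_n(f_s)=O(n^{-\alpha})$ is $\frac12+\frac3{2s}$.
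\end{theorem}

\begin{proof}
Let $\mu$ represent $f$. Choose measures $\nu_k$ with at most $2^k$ atoms that represent functions within $C2^{-k\alpha}$ of $f$.
Fix $s>3/(2\alpha-1)$, and take $\theta<1$ so close to $1$ that
\[
\epsilon\equiv s(\alpha-\tfrac12)-\tfrac32-\tfrac12(1-\theta)m>0 .
\]
Put $\delta_j=2^{-\theta j}$, $k_j=\lceil sj\rceil$ and $M=\lceil s\rceil+m+5$.
Let $U_j$ be the open $2\delta_j$-neighbourhood of the atoms of $\nu_{k_j}$.
The set $U=\limsup U_j$ has Hausdorff dimension at most $s/\theta$. We show that $\mu$ is soft outside $U$.

Fix $r<r'$. Let $\nu$ be one of the measures $\nu_k$ or $\nu_{k+1}-\nu_k$ with $k\le Mj$. Then
\begin{equation}\label{eq:far}
|W_j\nu(z)|\le C2^{-j}\qquad\text{if }\dist(z,{\rm supp}\,\nu)\ge\delta_j .
\end{equation}
Indeed, multiply $K_j(z,\cdot)$ by a smooth cutoff that vanishes within $\delta_j/2$ of $z$ and equals $1$ at distance $\delta_j$ or more.
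This does not change its integral against $\nu$. By Eq~(\ref{eq:ker}), the $C^q$ norm of the product decays faster than any power of $2^{-j}$.
Lemma~\ref{l:sph}(ii), applied with $r'$, gives Eq~(\ref{eq:far}).

Now let $E=Z_r\setminus\bigcup_{j\ge J}U_j$. For $j\ge J$, write
\[
\mu=\nu_{k_j}+\sum_{k_j\le k<Mj}(\nu_{k+1}-\nu_k)+(\mu-\nu_{Mj}),
\]
apply $W_j$, and integrate absolute values over the $\delta_j$-neighbourhood of $E$, which has bounded volume.
The first term contributes $O(2^{-j})$ by Eq~(\ref{eq:far}), and so does the last by Eq~(\ref{eq:L2}).
For a middle term, Eq~(\ref{eq:far}) applies outside a set of volume $C2^k\delta_j^m$. On that set we use the Cauchy--Schwarz inequality and Eq~(\ref{eq:L2}). Hence
\begin{eqnarray*}
\int_{\dist(z,E)<\delta_j}|W_j\mu|\,dz&\le&Cj2^{-j}+C\sum_{k\ge k_j}(2^k\delta_j^m)^{1/2}\,2^{j(m+3)/2}\,2^{-k\alpha}\\
&\le&Cj2^{-j}+C2^{-\epsilon j}.
\end{eqnarray*}
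Lemma~\ref{l:local}, applied to $\mu|_{Z_{r'}}$, gives $\mu|_E\in\cB_r$.
Letting $J\to\infty$ gives $\mu|_{Z_r\setminus U}\in\cB_r$ for every $r$.
Thus $\rho_f$ is carried by $U$. Letting $\theta\to1$ and $s\to3/(2\alpha-1)$ proves the first inequality, and Eq~(\ref{eq:dim}) gives the second.

For sharpness, only the upper bound on $e_n(f_s)$ remains. We use the sampling method of Makovoz~\cite{Ma}, as refined by Siegel and Xu~\cite{SX}.
Divide the support of $\mu_s$ into $n$ cells of diameter at most $\delta=n^{-1/s+o(1)}$, and fix one affine function $\ell$ from each cell.
For $z$ in that cell, write $\ell_z=\ell+\delta\sum_{i=0}^mc_ix_i$, with $x_0=1$ and $|c_i|\le1$. The remainder
\[
\phi(\ell_z)-\phi(\ell)-\sum_{i=0}^mc_i\big[\phi(\ell+\delta x_i)-\phi(\ell)\big]
\]
is $O(\delta)$ on $\Omega$ and vanishes where $|\ell|>C\delta$. Its $L^2$ norm is therefore $O(\delta^{3/2})$.
So $f_s$ is a network with $(m+2)n$ units plus the $\mu_s$-average of these remainders.
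Replacing the average by the mean of $n$ independent samples adds $n$ units. The expected error is $O(n^{-1/2}\delta^{3/2})=n^{-1/2-3/(2s)+o(1)}$.
\end{proof}

\section*{Conclusions}

In this letter, we divided the weights of a continuum network into a rigid part and a soft part.
The rigid part is the precise extent to which the constraint on the weights in~\cite{IFN} survives in several variables.
It also shows how far the nonrepresentability result of~\cite{IFN} can be strengthened in terms of dimension: all $m$ dimensions may be needed below smoothness $(m+3)/2$, and one dimension suffices above it.

Theorem~\ref{th:width} gives a rigorous form of the suggestion that nonrepresentability forces the number of units to grow.
Any representable function that attains the one-variable rate $n^{-2}$ has a representation of dimension at most one.
If $d(f)=s>1$, the number of units needed for accuracy $\varepsilon$ is not $O(\varepsilon^{-a})$ for any $a<2s/(s+3)$.
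This is a statement about exponents, and we do not claim a lower bound at every accuracy.

Our lower bounds apply in particular to networks of finite total weight.
The representations constructed in Lemma~\ref{l:move} have finite weight on the creases that meet any given compact subset of $\Omega$, but we have not controlled their weight up to the boundary.
A theory that includes the boundary, and one for several hidden layers, remain to be developed.

\end{document}
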